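\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{assumptions}[equation]{Assumptions}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Tridiagonal random matrices, a block approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Babet and Popescu found the limiting eigenvalue distribution of a symmetric
tridiagonal matrix with a small independent diagonal, whose off-diagonal
entries are i.i.d.\ square-integrable variables multiplied by a deterministic
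profile. When the profile has a limiting law and is asymptotically locally
constant, the limit is a scale mixture. We give a short proof of their main
theorem, including its continued-fraction formula and, when the profile
converges in $W_2$, its Wasserstein statement. The matrix is cut into
independent blocks of fixed size, and a block chosen at random converges in
law to a multiple of the undeformed model. The proof uses no path expansion,
truncation or martingale inequality.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random tridiagonal matrices arise both as models of disordered chains and as
reduced forms of dense ensembles. Dyson \cite{Dy53} described the spectrum of
a random chain by a random continued fraction. Trotter \cite{Tr84} used the
tridiagonal form of Gaussian matrices to recover the semicircle law, and
Dumitriu and Edelman \cite{DE02} found such a form for all $\beta$-Hermite
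ensembles. Popescu \cite{P09} treated general models with independent entries
having moments of all orders, by counting lattice paths.

Babet and Popescu \cite{BP25} consider off-diagonal entries
$\sigma_{k,N}b_k$, where the $b_k$ are i.i.d.\ in $L^2$ and $\sigma$ is a
deterministic profile which varies slowly at most sites. They prove that the
profile multiplies the limiting spectral variable by an independent scalar.
The purpose of this note is to simplify the proof of that theorem.

Our tool, cutting a matrix into diagonal blocks, is classical. It gives the
existence of the integrated density of states; see \cite{LMV08} and
\cite[Section~3]{SSV17}. Freezing slowly varying coefficients on each block
underlies Tilli's locally Toeplitz sequences \cite{Ti98}, which Kuijlaars and
Serra Capizzano \cite{KS01} applied to deterministic Jacobi matrices; see
\cite{GS26} for a recent non-Hermitian use of this idea. The closest work in
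method is that of Guionnet and Memin \cite[Section~2]{GM22}. They prove large
deviations for tridiagonal matrices with i.i.d.\ sub-Gaussian entries by
passing to independent blocks at a small cost in rank. They also obtain a
mixture as the limit for $\chi$-distributed entries with a continuously
varying parameter. Our contribution is to show that, in the setting of
\cite{BP25}, one such cutting handles the profile, the diagonal, the unbounded
entries and the almost-sure convergence together.

\subsection{Preliminaries}

We write $\Rightarrow$ for weak convergence and for convergence in law,
$\mathcal L(Y)$ for the law of $Y$, and $m_2(\mu):=\int x^2\,d\mu(x)$. The
quadratic Wasserstein distance is denoted by $W_2$ and the Hilbert--Schmidt
norm by $\|\cdot\|_{\mathrm{HS}}$. Throughout, $z$ lies in the open upper
half-plane $\C^+$ and $y:=\Im z$. The closed lower half-plane is
$\overline{\C^-}$.

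The Stieltjes transform of a probability measure $\mu$ on $\R$ is
$S_\mu(z):=\int(z-x)^{-1}\,d\mu(x)$. For a real symmetric $N\times N$ matrix
$A$ with eigenvalues $\lambda_1,\ldots,\lambda_N$, put
\[
 \mu_A:=\frac1N\sum_{i=1}^N\delta_{\lambda_i},
 \qquad
 S_A(z):=S_{\mu_A}(z)=\frac1N\Tr(z-A)^{-1}.
\]
The resolvent has operator norm at most $1/y$. For fixed $N$ and $z$, the map
$A\mapsto S_A(z)$ is continuous and bounded by $1/y$.

Besides elementary probability and linear algebra, we use four textbook facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Stieltjes transforms} \cite[Theorems~2.4.3 and~2.4.4]{AGZ10}.
The function $S_\mu$ is analytic on $\C^+$ and determines $\mu$. If $\mu_N$
and $\mu$ are probability measures and $S_{\mu_N}\to S_\mu$ pointwise on
$\C^+$, then $\mu_N\Rightarrow\mu$. Convergence on a dense subset is enough,
since all the derivatives are bounded by $y^{-2}$.

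\item \emph{Schur's formula} \cite[Lemma~2.4.6]{AGZ10}. Let $A^{(k)}$ be the
real symmetric matrix $A$ without its $k$th row and column, and let $v$ be
the $k$th column without its $k$th entry. Then
\[
 (z-A)^{-1}(k,k)=\frac1{z-A(k,k)-v^T(z-A^{(k)})^{-1}v}.
\]

\item \emph{Hoeffding's inequality} \cite[Theorem~2]{Ho63}, applied to real
and imaginary parts. If $Z_1,\ldots,Z_n$ are independent complex variables
with $|Z_j|\le L$, then
\[
 \p\Bigl(\Bigl|\frac1n\sum_{j=1}^n(Z_j-\E Z_j)\Bigr|>\varepsilon\Bigr)
 \le4e^{-n\varepsilon^2/(4L^2)},\qquad\varepsilon>0.
\]

\item \emph{Wasserstein convergence} \cite[Theorem~6.9]{V09}. For probability
measures with finite second moments, $W_2(\mu_N,\mu)\to0$ if and only if
$\mu_N\Rightarrow\mu$ and $m_2(\mu_N)\to m_2(\mu)$.
\end{enumerate}

\subsection{Main result}

Given a deterministic real array $(\sigma_{k,N})_{1\le k\le N}$, consider
\begin{equation}\label{model}
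 X_N^\sigma=\begin{bmatrix}
 a_{1,N}&\sigma_{1,N}b_1&&\\
 \sigma_{1,N}b_1&a_{2,N}&\ddots&\\
 &\ddots&\ddots&\sigma_{N-1,N}b_{N-1}\\
 &&\sigma_{N-1,N}b_{N-1}&a_{N,N}
 \end{bmatrix}.
\end{equation}
This is the matrix of \cite{BP25} with the basis listed in reverse order, so
the eigenvalues are the same. The \emph{simple model} $X_N$ is the case
$\sigma\equiv1$ with zero diagonal.

\begin{assumptions}\label{ass}
The entries and the profile are as follows.
\begin{itemize}
\item[(H1)] The $b_k$ are i.i.d.\ copies of a real variable $b$ with
$\E b^2<\infty$.
\item[(H2)] For each $N$, the real variables $a_{k,N}$ are independent of each
other and of $(b_k)$. Moreover, $N^{-1}\sum_{k=1}^N\E a_{k,N}^2\to0$.
\item[(H3)] For some real random variable $T$, with law $\mu_T$,
\[
 \eta_N:=\frac1{N-1}\sum_{k=1}^{N-1}\delta_{(\sigma_{k,N},\sigma_{k+1,N})}
 \Rightarrow\mathcal L(T,T).
\]
\end{itemize}
\end{assumptions}

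The first marginal of $\eta_N$ is
$\overline\nu_N:=(N-1)^{-1}\sum_{k<N}\delta_{\sigma_{k,N}}$, so (H3) gives
$\overline\nu_N\Rightarrow\mu_T$.

\begin{theorem}[Theorem~1.12 in \cite{BP25}]\label{main}
Under Assumptions~\ref{ass}, there is a probability measure $\mu_b$,
depending only on the law of $b$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Almost surely, $\mu_{X_N^\sigma}\Rightarrow\mu_{T,b}:=\mathcal L(TX)$,
where $X\sim\mu_b$ is independent of $T$. In particular,
$\mu_{X_N}\Rightarrow\mu_b$ almost surely, and
\[
 S_{\mu_{T,b}}(z)=\iint\frac{d\mu_b(x)\,d\mu_T(t)}{z-tx}.
\]
\item If also $T\in L^2$ and $W_2(\overline\nu_N,\mu_T)\to0$, then
$W_2(\mu_{X_N^\sigma},\mu_{T,b})\to0$ in probability.
\item For $\Im z>\sqrt{\E b^2}$, exactly one law on $\overline{\C^-}$ solves
\begin{equation}\label{fixed}
 S(z)\stackrel d=\frac1{z-b^2S(z)},\qquad b\text{ independent of }S(z).
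\end{equation}
If $S_1(z),S_2(z)$ have this law and $b_1,b_2,S_1(z),S_2(z)$ are independent,
then
\begin{equation}\label{formula}
 S_{\mu_b}(z)=\E\left[\frac1{z-b_1^2S_1(z)-b_2^2S_2(z)}\right].
\end{equation}
This formula characterizes $\mu_b$, and $S_{\mu_b}$ is its unique analytic
continuation to $\C^+$.
\end{enumerate}
\end{theorem}

In \cite{BP25}, the simple model is treated first, with a contraction on a
space of laws and Burkholder's inequality. The mixture is then obtained for
bounded entries by a path expansion and a fourth-moment estimate. A double
truncation and a perturbation lemma for the diagonal give the general case.
The $W_2$ statement uses a further truncation, the Hoffman--Wielandt inequality
and a weighted law of large numbers.

Here the mixture comes from the fact that a typical block is close to a scalar
multiple of a simple model. The Stieltjes transform of a block is a bounded
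continuous function of finitely many entries, so convergence in law is all we
need, and nothing has to be truncated. Part (ii) then follows by comparing two
expected second moments. We keep three ingredients of \cite{BP25}: the use of
Schur's formula, the Lipschitz bound \eqref{lip}, and the reading of (H3) at a
uniformly chosen index. No result of that paper is assumed.

\medskip
\noindent\textbf{Structure of the paper.}
Section~\ref{s:simple} constructs $\mu_b$ and proves (iii); only the expected
spectral distribution of $X_N$ is studied there. Section~\ref{s:general}
contains the block argument and proves (i) and (ii). A closing remark shows
that (i) also holds without the condition $\E b^2<\infty$.

\section{The simple tridiagonal model}\label{s:simple}

In this section $y>\sqrt{\E b^2}$. For $x\in\R$, let $g_x(w):=1/(z-x^2w)$. If
$w\in\overline{\C^-}$, then $\Im(z-x^2w)\ge y$. Hence $g_x$ maps
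$\overline{\C^-}$ into $D:=\{w\in\overline{\C^-}:|w|\le1/y\}$, and for
$w,w'\in\overline{\C^-}$,
\begin{equation}\label{lip}
 |g_x(w)-g_x(w')|=x^2|g_x(w)g_x(w')|\,|w-w'|\le\frac{x^2}{y^2}\,|w-w'|.
\end{equation}
Define $s_0:=0$ and $s_n:=g_{b_1}\circ\cdots\circ g_{b_n}(0)$. Composing the
maps in this order, as in Letac's principle \cite{Le86,DF99}, makes the
continued fraction converge pathwise.

\begin{lemma}\label{fraction}
The sequence $s_n$ converges almost surely to a variable $S=S(z)\in D$. Its
law is the only solution of \eqref{fixed} on $\overline{\C^-}$.
\end{lemma}

\begin{proof}
By \eqref{lip}, for every $w\in D$,
\[
 |g_{b_1}\circ\cdots\circ g_{b_n}(w)-s_n|
 \le\varepsilon_n:=\frac1y\prod_{k=1}^n\frac{b_k^2}{y^2}.
\]
Since $\E b^2<y^2$, the sum $\sum_n\varepsilon_n$ has finite mean and is
almost surely finite. The choice $w=1/z=g_{b_{n+1}}(0)$ gives
$|s_{n+1}-s_n|\le\varepsilon_n$, so $s_n$ converges. The limit satisfies
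\begin{equation}\label{shift}
 S=\frac1{z-b_1^2\widetilde S},
\end{equation}
where $\widetilde S$ is the same limit formed from $b_2,b_3,\ldots$. This
gives \eqref{fixed}. Let $Y$ be any solution with values in
$\overline{\C^-}$, taken independent of $(b_k)$. By \eqref{fixed}, $Y\in D$
almost surely and $g_{b_1}\circ\cdots\circ g_{b_n}(Y)$ has the law of $Y$ for
every $n$. This variable tends to $S$, so $Y\stackrel d=S$.
\end{proof}

Extend the i.i.d.\ sequence by one more term $b_0$, and let
$(b_k')_{k\ge0}$ be an independent copy of $(b_k)_{k\ge0}$. Denote the
corresponding fractions by $s_n'$ and $S'$, and set
\[
 V=V(z):=b_0^2S+(b_0')^2S'\in\overline{\C^-}.
\]

\begin{proposition}\label{mean}
The measures $\overline\mu_N:=\E\mu_{X_N}$ converge weakly to a probability
measure $\mu_b$, and $S_{\mu_b}(z)=\E[1/(z-V)]$ for $y>\sqrt{\E b^2}$.
Moreover, $m_2(\mu_b)=2\E b^2$.
\end{proposition}

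\begin{proof}
Formula (F2) with $k=1$ and induction on $n$ give $(z-X_n)^{-1}(1,1)=s_n$.
Removing the vertex $k$ from $X_N$ leaves two simple models of sizes $k-1$ and
$N-k$, each read starting from the neighbour of $k$. They are independent of
each other and of the entries joining them to $k$. Thus (F2) gives
\[
 S_{\overline\mu_N}(z)=\frac1N\sum_{k=1}^N
 \E\left[\frac1{z-b_0^2s_{k-1}-(b_0')^2s'_{N-k}}\right],
\]
where $s_0=s_0'=0$ accounts for $k=1$ and $k=N$. Each term is bounded by
$1/y$, and tends to $\E[1/(z-V)]$ as $\min(k,N-k)\to\infty$ by
Lemma~\ref{fraction} and bounded convergence. The average has the same limit.

The sequence $(\overline\mu_N)$ is tight, as
$m_2(\overline\mu_N)=N^{-1}\E\Tr X_N^2\le2\E b^2$. All its weak limit points
have the transform $\E[1/(z-V)]$ on the open set $\{y>\sqrt{\E b^2}\}$. By the
identity theorem and (F1) they coincide, which proves the first assertion.

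For the second moment, take $z=iy$. The formula just proved gives
\[
 \int\frac{x^2y^2}{x^2+y^2}\,d\mu_b(x)
 =\Re\bigl[z^2(zS_{\mu_b}(z)-1)\bigr]
 =\Re\,\E\left[zV\cdot\frac z{z-V}\right].
\]
Let $y\to\infty$ through the integers. The left side increases to
$m_2(\mu_b)$. By \eqref{shift},
$|zS-1|=b_1^2|S\widetilde S|\le b_1^2/y^2$, and similarly for $S'$. Hence
$zV\to b_0^2+(b_0')^2$ and $z/(z-V)\to1$ almost surely. Since
$|zV|\le b_0^2+(b_0')^2$ and $|z/(z-V)|\le1$, the right side tends to
$2\E b^2$ by dominated convergence.
\end{proof}

The expectation $\E[1/(z-V)]$ is the right side of \eqref{formula}. Therefore
Lemma~\ref{fraction}, Proposition~\ref{mean} and (F1) prove
Theorem~\ref{main}(iii).

\section{The general tridiagonal model}\label{s:general}

\subsection{Weak convergence}

Fix a block length $\ell\ge2$. For $N\ge\ell$, let
$n:=\lfloor N/\ell\rfloor$ and $I_j:=\{(j-1)\ell+1,\ldots,j\ell\}$ for
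$1\le j\le n$. Let $B_j$ be the $\ell\times\ell$ principal submatrix of
$X_N^\sigma$ indexed by $I_j$. The first lemma is a form of the usual rank
inequality and holds for every realization of the entries.

\begin{lemma}[Cutting]\label{cut}
For every $z\in\C^+$,
\[
 \Bigl|S_{X_N^\sigma}(z)-\frac1n\sum_{j=1}^nS_{B_j}(z)\Bigr|
 \le\frac4{\ell y}+\frac{2\ell}{Ny}.
\]
\end{lemma}

\begin{proof}
Write $A=X_N^\sigma$. Replace by zero the entries $(k,k+1)$ and $(k+1,k)$ for
all $k<N$ divisible by $\ell$. This changes at most $2n$ entries and produces
$A'=B_1\oplus\cdots\oplus B_n\oplus R$, where the possibly empty block $R$ has
size $r<\ell$. The matrix
\[
 (z-A)^{-1}-(z-A')^{-1}=(z-A)^{-1}(A-A')(z-A')^{-1}
\]
has norm at most $2/y$ and rank at most $2n$. Taking its trace gives
$|S_A(z)-S_{A'}(z)|\le4n/(Ny)\le4/(\ell y)$. Finally,
\[
 S_{A'}(z)=\Bigl(1-\frac rN\Bigr)\frac1n\sum_{j=1}^nS_{B_j}(z)+\frac rNS_R(z)
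\]
is within $2r/(Ny)$ of $n^{-1}\sum_jS_{B_j}(z)$.
\end{proof}

\begin{lemma}[A typical block]\label{block}
Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of the entries. Then
$B_J\Rightarrow TX_\ell$ as $N\to\infty$, where $T$ and $X_\ell$ are
independent.
\end{lemma}

\begin{proof}
Choose $K$ uniformly in $\{1,\ldots,n\ell\}$, independently of the entries,
and realize $J$ by the condition $K\in I_J$. Since $n\ell/N\to1$ and
$\overline\nu_N\Rightarrow\mu_T$, we have $\sigma_{K,N}\Rightarrow T$. Let $Y$
be the principal submatrix of the simple model $X_N$ indexed by $I_J$. Given
$K$, it has the law of $X_\ell$. Thus $Y$ is independent of $K$, and
$\sigma_{K,N}Y\Rightarrow TX_\ell$.

By Slutsky's theorem, it remains to show that $B_J-\sigma_{K,N}Y\to0$ in
probability. With $\omega:=\max_{k\in I_J}|\sigma_{k,N}-\sigma_{K,N}|$,
\[
 \|B_J-\sigma_{K,N}Y\|_{\mathrm{HS}}^2
 \le\sum_{k\in I_J}a_{k,N}^2+\omega^2\|Y\|_{\mathrm{HS}}^2.
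\]
The first term has mean at most $n^{-1}\sum_{k\le N}\E a_{k,N}^2$, which tends
to zero by (H2) because $N/n\to\ell$. Next, $\omega$ is at most the sum of the
absolute increments of $\sigma$ within $I_J$. As $u\mapsto1\wedge u$ is
increasing and subadditive, (H3) gives
\[
 \E(1\wedge\omega)
 \le\frac1n\sum_{k<N}\bigl(1\wedge|\sigma_{k+1,N}-\sigma_{k,N}|\bigr)
 =\frac{N-1}n\int\bigl(1\wedge|s-t|\bigr)\,d\eta_N(s,t)\longrightarrow0.
\]
The law of $Y$ does not depend on $N$, so the second term also tends to zero
in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(i)}]
Fix $z\in\C^+$ and $\ell$. Since $B\mapsto S_B(z)$ is bounded and continuous,
Lemma~\ref{block} gives
\[
 \frac1n\sum_{j=1}^n\E S_{B_j}(z)=\E S_{B_J}(z)
 \longrightarrow\E S_{TX_\ell}(z).
\]
For each $N$, the blocks $B_j$ involve disjoint sets of entries and are
therefore independent. By (F3), the average $n^{-1}\sum_jS_{B_j}(z)$ deviates
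from its mean by more than $\varepsilon$ with probability at most
$4\exp(-\lfloor N/\ell\rfloor\varepsilon^2y^2/4)$, which is summable in $N$.
The Borel--Cantelli lemma and Lemma~\ref{cut} yield
\begin{equation}\label{key}
 \limsup_{N\to\infty}\bigl|S_{X_N^\sigma}(z)-\E S_{TX_\ell}(z)\bigr|
 \le\frac4{\ell y}\qquad\text{almost surely}.
\end{equation}
Now let $\ell\to\infty$. Multiplying a matrix by $t$ multiplies its
eigenvalues by $t$, and $\overline\mu_\ell\Rightarrow\mu_b$ by
Proposition~\ref{mean}. By bounded convergence in $t$,
\[
 \E S_{TX_\ell}(z)=\iint\frac{d\overline\mu_\ell(x)\,d\mu_T(t)}{z-tx}
 \longrightarrow\iint\frac{d\mu_b(x)\,d\mu_T(t)}{z-tx}=S_{\mu_{T,b}}(z).
\]
Almost surely, \eqref{key} holds simultaneously for all $\ell$ and all $z$ in
a countable dense subset of $\C^+$. On this event
$S_{X_N^\sigma}\to S_{\mu_{T,b}}$ on that subset, and (F1) gives
$\mu_{X_N^\sigma}\Rightarrow\mu_{T,b}$. The simple model satisfies the
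assumptions with $T=1$, so its limit is $\mu_b$.
\end{proof}

\subsection{Wasserstein convergence}

The last step is the argument of Scheff\'e's lemma \cite{Sc47}, applied to the
random second moment.

\begin{proof}[Proof of Theorem~\ref{main}\textup{(ii)}]
By Proposition~\ref{mean}, $M:=m_2(\mu_{T,b})=2\,\E T^2\,\E b^2$ is finite.
Let $M_N:=m_2(\mu_{X_N^\sigma})=N^{-1}\|X_N^\sigma\|_{\mathrm{HS}}^2$. By (H2),
and by (F4) applied to $\overline\nu_N$,
\[
 \E M_N=\frac1N\sum_{k=1}^N\E a_{k,N}^2
 +\frac{2(N-1)}N\,m_2(\overline\nu_N)\,\E b^2\longrightarrow M.
\]
Part (i) and the Portmanteau theorem give $\liminf M_N\ge M$ almost surely.
Thus $(M-M_N)_+$ tends to zero almost surely, and it is bounded by $M$.
Consequently
\[
 \E|M_N-M|=(\E M_N-M)+2\,\E(M-M_N)_+\longrightarrow0.
\]
Every subsequence therefore has a further subsequence along which $M_N\to M$
almost surely. Along it, $W_2(\mu_{X_N^\sigma},\mu_{T,b})\to0$ almost surely,
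by (i) and (F4). This proves convergence in probability.
\end{proof}

\section*{Remarks}

\begin{remark}[Entries without moments]
Part (i) of Theorem~\ref{main} remains true if the condition $\E b^2<\infty$
is removed from (H1). Indeed, the proof of \eqref{key} does not use it. The
only other input is the weak convergence of $\overline\mu_\ell$ to a
probability measure, and this can be deduced from \eqref{key} itself.

For the simple model, \eqref{key} with two block lengths $\ell,\ell'$ gives
\[
 |S_{\overline\mu_\ell}(z)-S_{\overline\mu_{\ell'}}(z)|
 \le\frac4{\ell y}+\frac4{\ell'y}.
\]
Hence $S_{\overline\mu_\ell}$ converges on $\C^+$ to a function $\Psi$ with
$y|\Psi(z)-S_{\overline\mu_\ell}(z)|\le4/\ell$. For each $\ell$ we have
$iyS_{\overline\mu_\ell}(iy)\to1$ as $y\to\infty$, and so $iy\Psi(iy)\to1$. By
a theorem of Geronimo and Hill \cite{GH03}, probability measures whose
Stieltjes transforms converge pointwise on $\C^+$ to a function with this
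property converge weakly to a probability measure. We take that measure as
$\mu_b$.
\end{remark}

\end{document}
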